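# A Short Proof of Subgroup Recovery for ClusterSC

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster Synthetic Control (ClusterSC) chooses donors by running $k$-means on a denoised data matrix. The main theorem of Rho, Tang, Bergam, Cummings and Misra (2025) states that this step recovers the latent subgroups of $n$ donors with $O(k^2L^2\varepsilon n)$ errors. Their argument uses fourteen lemmas, a stability theorem for $k$-means, and a convergence theorem for Lloyd's method. We give a proof with three short lemmas and neither theorem. Its only external inputs are the Eckart–Young–Mirsky theorem and the expected norm of a Gaussian matrix. For $T$ time points and Gaussian noise, it also gives the stronger bound $O(L^4\varepsilon^2(n+kT))$.

## 1 Introduction

Synthetic control (SC) estimates the counterfactual path of a treated unit by a weighted combination of untreated donor units (Abadie and Gardeazabal, 2003). With individual-level data, donors can far outnumber time points. Rho et al. (2025) proposed ClusterSC for this setting. It clusters the donors and fits the weights inside the cluster nearest to the target.

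The method rests on their Theorem 5.15, which says that the computed clusters nearly agree with the optimal $k$-means partition of the unobserved latent variables. The original proof follows that partition through a bilipschitz map, additive noise, denoising, and Lloyd's method, and counts the labels that change at each stage.

We count labels only once. Our proof compares two matrices, which list the true center and the computed center of each donor. A single orthogonal projection shows that these matrices are close, using nothing about Lloyd's iterations except that they never increase the cost. Rounding each computed center to the nearest true center then matches the clusters and bounds the errors.

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 describe the model and the algorithm, and Section 5 contains the whole proof. The original statement leaves the seeding of Lloyd's method and the tails of the noise implicit. We take both from the original proof, and Section 6 shows that the statement is false if either is left unrestricted.

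## 2 Clustering Guarantees under Separation

We identify a matrix $A$ with its list of rows $a_1,\dots,a_n$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the symmetric difference of sets $\ominus$. The matrix $HSVT(A;j)$ keeps the $j$ leading terms of the singular value decomposition of $A$.

**The original analysis.** Rho et al. (2025) link the latent partition to the output through four intermediate partitions. The links use core sets and both parts of Theorem 5.1 of Ostrovsky et al. (2012). They also use two results of Kumar and Kannan (2010): separation implies a proximity condition for most points, and Lloyd's method is accurate under that condition. We keep two elementary observations of Rho et al., on bilipschitz distortion of costs and on the denoising error, and derive each again in one line.

**Related techniques.** The closest earlier simplification is that of Awasthi and Sheffet (2012, Section 3). They bound the error of spectral seeding when the centers are separated, and they obtain that separation by the merging argument that we use in Lemma 5.1. Their guarantee for the subsequent Lloyd iterations concerns a modified algorithm and requires a proximity condition at every point.

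Converting a Frobenius bound into an error count, as in Lemma 5.3, is standard; see Lei and Rinaldo (2015, Lemma 5.3) and Zhou and Amini (2019, Section 3.3). The closeness of a rank-$k$ truncation to the matrix of centers goes back to McSherry (2001). Kumar and Kannan project onto a span of centers when they analyze one Lloyd step. Löffler et al. (2021) use monotonicity of the cost when seeding and iterations run on the same matrix. Lemma 5.2 combines these last three ideas to treat truncation, seeding, and all iterations at once, which removes the need for a convergence analysis.

## 3 Problem Setup

### 3.1 Model

The donor matrix is $X=M+E\in\mathbb R^{n\times T}$. Rho et al. assume $n\gg T$, and we assume $n\ge T$. The signal $M$ is deterministic and has rank $r$. Its rows are $m_l=g(\theta_l)$, where $\Theta=(\theta_1,\dots,\theta_n)$ are latent vectors and $g$ is $L$-bilipschitz:

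$$
L^{-1}\|\theta_l-\theta_{l'}\|\le\|m_l-m_{l'}\|\le L\|\theta_l-\theta_{l'}\|. \tag{1}
$$

The entries of $E$ have mean zero and variance $s^2$. We call the noise *Gaussian* if they are independent $\mathcal N(0,s^2)$ variables. This is the case treated by the original proof, which applies Gordon's theorem to $E$. Our theorem also gives a bound for general noise.

### 3.2 Existence of Subgroups

For a partition $P$ of $[n]$ into nonempty parts, let $\bar a_i$ be the mean of the rows of $A$ in $P_i$. The cost of $P$ is

$$
\Delta^2(A;P)=\sum_i\sum_{l\in P_i}\|a_l-\bar a_i\|^2=\sum_i\frac1{2|P_i|}\sum_{l,l'\in P_i}\|a_l-a_{l'}\|^2. \tag{2}
$$

Let $\Delta_j^2(A)$ be the least cost of a partition into $j$ parts. Equivalently, $\Delta_j(A)$ is the Frobenius distance from $A$ to the set of matrices with at most $j$ distinct rows.

**Definition 3.1** (Ostrovsky et al., 2012). For $k\ge2$ and $\varepsilon\in(0,1)$, the points $\Theta$ are *$\varepsilon$-separated with $k$ clusters* if $\Delta_k(\Theta)\le\varepsilon\,\Delta_{k-1}(\Theta)$.

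We assume this throughout, and let $P^\Theta$ be an optimal $k$-partition of $\Theta$. We write $r_i(M)$ for the root mean squared distance to the center in the $i$-th cluster of an optimal $k$-partition of $M$. Thus

$$
\Delta_k(M)\ge\sqrt n\,\min_i r_i(M). \tag{3}
$$

## 4 The Clustering Algorithm

The clustering step of ClusterSC computes $\tilde M=HSVT(X;r)=U\Sigma_rV^\top$ and runs Lloyd's method on the rows of $U\Sigma_r$. These are the rows of $\tilde M$ in another orthonormal basis, so we work with $\tilde M$. Rho et al. analyze this step by applying Theorem 2.2 of Kumar and Kannan (2010), so we use the seeding of that theorem.

> **Algorithm 1: Donor clustering**
>
> **Input:** donor matrix $X$, rank $r$, number of clusters $k$.
>
> 1. **Denoise.** Set $\tilde M=HSVT(X;r)$.
> 2. **Seed.** Set $B=HSVT(\tilde M;k)$. Find a $k$-means solution for the rows of $B$ with cost at most $\gamma^2\Delta_k^2(B)$.
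> 3. **Iterate.** Starting from this solution, run any number of Lloyd steps on the rows of $\tilde M$.
> 4. **Return** the clusters $\hat P_1,\dots,\hat P_k$ and their centers $\hat c_1,\dots,\hat c_k$.

Here $\gamma\ge1$ is a constant, and $\gamma^2=10$ is attainable in polynomial time (Kanungo et al., 2004). Ties are broken arbitrarily, and an empty cluster keeps its center.

Let $D_0$ and $D$ be the $n\times T$ matrices whose $l$-th rows are the centers assigned to donor $l$ after Steps 2 and 3, respectively. Lloyd's method alternates between assigning points to their nearest centers and moving centers to cluster means. Neither operation increases the cost, so

$$
\|B-D_0\|_F\le\gamma\,\Delta_k(B),\qquad \|\tilde M-D\|_F\le\|\tilde M-D_0\|_F. \tag{4}
$$

## 5 Theoretical Guarantees

Let $c_i$ be the mean of the rows $m_l$ with $l\in P_i^\Theta$. Let $C$ be the matrix whose $l$-th row is $c_i$ whenever $l\in P_i^\Theta$, and put

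$$
a=\|M-C\|_F=\Delta(M;P^\Theta),\qquad \beta=L^2\varepsilon .
$$

We show that the centers $c_i$ are far apart (Section 5.1) and that $D$ is close to $C$ (Section 5.2). These two facts force $\hat P$ to be close to $P^\Theta$ (Section 5.3). All three lemmas are deterministic.

### 5.1 Separation of the Centers

**Lemma 5.1.** *For all $i\ne j$, we have $|P_i^\Theta|\,\|c_i-c_j\|^2\ge(\beta^{-2}-1)\,a^2$.*

*Proof.* By (1) and (2), $\Delta(M;P)$ and $\Delta(\Theta;P)$ are within a factor $L$ of each other for every $P$. Hence

$$
a\le L\,\Delta_k(\Theta)\le L\varepsilon\,\Delta_{k-1}(\Theta)\le\beta\,\Delta_{k-1}(M).
$$

Now change the rows of $C$ indexed by $P_i^\Theta$ from $c_i$ to $c_j$. At most $k-1$ distinct rows remain. Since $c_i$ is the mean of its cluster, the squared distance to $M$ grows by exactly $|P_i^\Theta|\,\|c_i-c_j\|^2$. Therefore

$$
\beta^{-2}a^2\le\Delta_{k-1}^2(M)\le a^2+|P_i^\Theta|\,\|c_i-c_j\|^2. \qquad\blacksquare
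$$

### 5.2 Approximating $C$ with $D$

The matrices $B$, $C$, $D_0$ and $D$ each have rank at most $k$. Only the part of $\tilde M$ in the span of their rows matters when we compare them.

**Lemma 5.2.** $\|D-C\|_F\le2(1+\gamma)\big(a+4\sqrt k\,\|E\|\big)$.

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the rows of $B,C,D_0,D$, so that $\operatorname{rank}\Pi\le4k$. Put $Z=\tilde M\Pi$ and $w=\|Z-C\|_F$. If $N$ is any of the four matrices, Pythagoras' theorem gives

$$
\|\tilde M-N\|_F^2=\|\tilde M-Z\|_F^2+\|Z-N\|_F^2 .
$$

Their distances to $Z$ are therefore in the same order as their distances to $\tilde M$.

Since $B$ is a best approximation of $\tilde M$ of rank at most $k$ (Theorem A.1), it follows that $\|Z-B\|_F\le\|Z-C\|_F=w$. In particular, $\Delta_k(B)\le\|B-C\|_F\le2w$. Now (4) gives $\|B-D_0\|_F\le2\gamma w$ and

$$
\|Z-D\|_F\le\|Z-D_0\|_F\le\|Z-B\|_F+\|B-D_0\|_F\le(1+2\gamma)w .
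$$

Hence $\|D-C\|_F\le2(1+\gamma)w$.

It remains to bound $w$. As $M$ has rank $r$, Theorem A.1 gives $\|X-\tilde M\|\le\|X-M\|=\|E\|$, so $\|\tilde M-M\|\le2\|E\|$. Using $C\Pi=C$ and $\operatorname{rank}\Pi\le4k$, we obtain

$$
w\le\|(M-C)\Pi\|_F+\|(\tilde M-M)\Pi\|_F\le a+\sqrt{4k}\cdot2\|E\|. \qquad\blacksquare
$$

### 5.3 Accuracy of Subgroup Identification

**Lemma 5.3.** *Suppose that $|P_i^\Theta|\,\|c_i-c_j\|^2\ge h^2>0$ for all $i\ne j$. Then some bijection $\sigma$ of $[k]$ satisfies*

$$
\sum_{i=1}^k|P_i^\Theta\ominus\hat P_{\sigma(i)}|\le2\rho n,\qquad\text{where }\rho=\frac{4\|D-C\|_F^2}{h^2}.
$$

*Proof.* The sum never exceeds $2n$, so assume $\rho<1$. For each $j$, choose $\pi(j)$ so that $c_{\pi(j)}$ is nearest to $\hat c_j$ among $c_1,\dots,c_k$. Then, for every $i$,

$$
\|c_i-c_{\pi(j)}\|\le\|c_i-\hat c_j\|+\|\hat c_j-c_{\pi(j)}\|\le2\|c_i-\hat c_j\| .
$$

Call a donor in $P_i^\Theta\cap\hat P_j$ *wrong* if $\pi(j)\ne i$. Such a donor contributes $\|c_i-\hat c_j\|^2\ge h^2/(4|P_i^\Theta|)$ to $\|D-C\|_F^2$. If $P_i^\Theta$ contains $b_i$ wrong donors, then

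$$
\sum_i \frac{b_i}{|P_i^\Theta|}\le\rho<1 .
$$

Every $P_i^\Theta$ thus contains a donor that is not wrong. So $\pi:[k]\to[k]$ is onto, and hence is a bijection. For $\sigma=\pi^{-1}$, the sum in the lemma equals $2\sum_ib_i\le2\rho n$. $\blacksquare$

The main theorem follows by combining the three lemmas.

**Theorem 5.4.** *Let $\delta\in(0,1)$ and let $K>0$ be any constant. Suppose that*

$$
L^2\varepsilon\le\frac12,\qquad\min_ir_i(M)\ge\frac1{160},\qquad s\le\frac{K\delta\sqrt T}{\sqrt n+\sqrt T}.
$$

*Put $\tau=T$ if the noise is Gaussian, and $\tau=T^2$ otherwise. With probability at least $1-\delta$, there is a bijection $\sigma$ of $[k]$ such that*

$$
\sum_{i=1}^k|P_i^\Theta\ominus\hat P_{\sigma(i)}|=O\big(L^4\varepsilon^2(n+k\tau)\big).
$$

*The implied constant depends only on $K$ and $\gamma$. In particular, the sum is $O(k^2L^2\varepsilon n)$ for Gaussian noise, and for all noise of variance $s^2$ once $n\ge T^2$.*

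*Proof.* For Gaussian noise, Theorem A.2 gives $\mathbb E\|E\|\le s(\sqrt n+\sqrt T)\le K\delta\sqrt T$. In general, $\mathbb E\|E\|\le(\mathbb E\|E\|_F^2)^{1/2}=s\sqrt{nT}\le K\delta T$. In both cases, Markov's inequality gives $\|E\|\le K\sqrt\tau$ with probability at least $1-\delta$.

By (3), $a\ge\Delta_k(M)\ge\sqrt n/160$. Lemma 5.1 lets us take $h^2=(\beta^{-2}-1)a^2>0$ in Lemma 5.3. Inserting Lemma 5.2 yields

$$
\sum_{i=1}^k|P_i^\Theta\ominus\hat P_{\sigma(i)}|\le\frac{32(1+\gamma)^2\beta^2}{1-\beta^2}\Big(1+\frac{4\sqrt k\,\|E\|}{a}\Big)^2n. \tag{5}
$$

On the event above, and since $\beta\le1/2$, this is at most

$$
43(1+\gamma)^2\beta^2\big(\sqrt n+640K\sqrt{k\tau}\big)^2=O\big(\beta^2(n+k\tau)\big).
$$

Finally, if $n\ge\tau$, then $\beta^2(n+k\tau)\le\beta(1+k)n\le k^2L^2\varepsilon n$. $\blacksquare$

Theorem 5.15 of Rho et al. makes the same assumptions on $r_i(M)$ and $s$, together with $\varepsilon<0.1$ and

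$$
L^2\le\min\Big(\frac1{\sqrt{801}\,\varepsilon},\ \frac{\sqrt{1-\varepsilon^2}+\sqrt\varepsilon}{2\varepsilon+3\sqrt\varepsilon}\Big).
$$

These conditions imply $L^2\varepsilon\le1/2$, so their theorem follows from Theorem 5.4.

## 6 Examples on Synthetic Instances

This section is not needed for the proof. It shows that the conventions on seeding and noise cannot simply be dropped.

Fix $\varepsilon\le0.01$ and place $n/4$ latent vectors at each of the four points $(\pm1/\varepsilon,\pm1)$. Take an even $T\ge(1+1/\varepsilon)^2$ and orthonormal vectors $u,v\in\{\pm T^{-1/2}\}^T$. Set $g(x,y)=xu+yv$ and $k=2$. Then $L=1$, $r=2$, and the entries of $M$ lie in $[-1,1]$, as Rho et al. require.

The points have mean zero, so the matrix of centers of any 2-partition has rank at most one. The unique best rank-one Frobenius approximation of $\Theta$ keeps only its first column. Hence $P^\Theta$ splits the donors by the sign of the first coordinate, and

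$$
\Delta_2^2(\Theta)=n,\qquad\Delta_1^2(\Theta)=(1+\varepsilon^{-2})n,\qquad r_1(M)=r_2(M)=1 .
$$

The original hypotheses on the signal all hold, and the claimed error is $O(\varepsilon n)$ for arbitrarily small $\varepsilon$.

**Arbitrary seeds.** Take $E=0$ and start Lloyd's method at $v$ and $-v$. It stays at the split by the second coordinate, whose total symmetric difference from $P^\Theta$ is $n$.

**Heavy tails with $T\ll n\ll T^2$.** Let $T\to\infty$ through even squares, with $n=T^{3/2}$. Take $\delta=1/4$ and $s=K\delta\sqrt T/(\sqrt n+\sqrt T)$, and put $H=s\sqrt{nT}\ge KT/8$. Let the entries of $E$ be independent, equal to each of $\pm H$ with probability $1/(2nT)$, and zero otherwise. Their variance is $s^2$.

With probability at least $1/e>\delta$, exactly one entry is nonzero. Then $E$ has rank one, so $\|X-\tilde M\|_F\le\|X-E\|_F=\|M\|_F$, and hence $\|\tilde M-E\|_F\le2\|M\|_F$. Since $B=\tilde M$ and $E$ has two distinct rows, (4) gives

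$$
\|D-E\|_F\le(1+\gamma)\|\tilde M-E\|_F\le2(1+\gamma)\|M\|_F=O(\sqrt n)=o(H).
$$

If the perturbed donor shared its center with another donor, the left side would be at least $H/2$. For large $T$ it therefore forms a cluster by itself, and the total symmetric difference is at least $n-2$.

## 7 Discussion and Future Work

The proof does not track optimal partitions of $M$ or $\tilde M$, and it holds whenever Lloyd's method is stopped. Inequality (5) is deterministic, so any other bound on $\|E\|$ can be substituted into it. For Gaussian noise and $n\ge kT$, the fraction of misplaced donors is $O(L^4\varepsilon^2)$, with no dependence on $k$.

We have not revisited the prediction-error comparisons of Rho et al., whose proofs do not invoke their Theorem 5.15. A natural next step is to carry the error count in (5) into a prediction bound that accounts for misplaced donors.

## Appendix A: Theorems from Prior Work

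Section 5 uses only the following two results, both of which the original proof also uses.

**Theorem A.1** (Eckart and Young, 1936; Mirsky, 1960). *Let $A$ and $N$ be matrices of the same size with $\operatorname{rank}N\le j$. Then $\|A-HSVT(A;j)\|\le\|A-N\|$ and $\|A-HSVT(A;j)\|_F\le\|A-N\|_F$.*

**Theorem A.2** (Gordon; see Vershynin, 2010, Theorem 5.32). *If $G\in\mathbb R^{n\times T}$ has independent standard normal entries, then $\mathbb E\|G\|\le\sqrt n+\sqrt T$.*
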